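# Optimally Adaptive Martingale Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio [LS08] gave a noise-tolerant booster whose error is at most $\exp(-\Gamma/8)$, where $\Gamma=\sum_t\gamma_t^2$ and $\gamma_t$ is the smallest advantage among the many weak hypotheses requested in stage $t$. This leaves open how small the error of an adaptive, noise-tolerant booster can be.

We determine the answer for small advantages, up to a factor $1+o(1)$ in the error itself. At noise rate $\eta$ it is the error of Wald's sequential test for the drift of a Brownian motion, cut off at time $\Gamma$. This error exceeds $\eta$ by $\Theta(e^{-C_\eta\Gamma})$ when $\eta>0$, where $C_\eta=\frac12+\pi^2/(2\ln^2\frac{1-\eta}{\eta})$, and it is a Gaussian tail when $\eta=0$. Our booster builds a deterministic branching program, calls the weak learner once per stage, and is told neither the individual advantages nor the number of stages. The matching lower bound holds for filtering boosters that are told both.

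## 1 Introduction

A boosting algorithm combines hypotheses that are each slightly correlated with a target function $c$ into one accurate classifier; see [SF12]. We say that $h$ has *advantage* $\gamma$ if $\mathbf E[c(x)h(x)]\ge\gamma$, and for successive advantages $\gamma_0,\dots,\gamma_{T-1}$ we write $\Gamma=\sum_t\gamma_t^2$. We ask what error can be guaranteed by a booster that is both adaptive and noise-tolerant.

**Adaptiveness.** AdaBoost [FS97] needs no advance knowledge of the advantages, and after any number of stages its error is at most $\prod_t\sqrt{1-\gamma_t^2}\le e^{-\Gamma/2}$. Boost-by-majority [Fre95] is optimal when it is given a common advantage $\gamma$ and the number of stages. As $\gamma\to0$ its error tends to the Gaussian tail $Q(\sqrt\Gamma)$, which is smaller than $e^{-\Gamma/2}$ by a factor of order $\sqrt\Gamma$. BrownBoost [Fre01] pursues this Gaussian tail adaptively, but for one target error that is fixed in advance.

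**Noise tolerance.** Under random classification noise each label is flipped independently with probability $\eta<1/2$. Such noise defeats convex potential boosters, including AdaBoost [LS10]. Kalai and Servedio [KS05] showed that a noise-tolerant weak learner can be boosted to any error above $\eta$, and that $\eta$ is a barrier for efficient black-box boosters if one-way functions exist. Martingale boosting [LS05] gives a simpler algorithm, and [DIK+21] treats the more general Massart noise.

The adaptive martingale booster of [LS08] calls the weak learner at every node of a branching program and takes $\gamma_t$ to be the minimum advantage on level $t$. Its error bound is $e^{-\Gamma/8}$ for a two-sided weak learner and $e^{-\Gamma/32}$ for a standard one. None of these analyses identifies the optimal exponent under noise.

**Our contributions: the optimal error curve.** Let $L=\frac12\ln\frac{1-\eta}{\eta}$ and $\omega_n=n\pi/(2L)$, and put

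$$\mathcal E_\eta(\Gamma)=\eta+\frac1L\sum_{n=1,3,5,\dots}\frac{e^{-(1+\omega_n^2)\Gamma/2}}{1+\omega_n^2},\qquad \mathcal E_0(\Gamma)=Q(\sqrt\Gamma).\tag{1}$$

Our main result (Theorem 6) is an adaptive booster that makes one call per stage to a standard weak learner and follows this curve at all stages simultaneously. If the advantages are at most $\gamma$, where $\gamma\to0$ and $\Gamma=o(\gamma^{-1/3})$, its error is at most $(1+o(1))\mathcal E_\eta(\Gamma)$. No filtering booster does better, even one that knows all the advantages in advance (Corollary 11).

Thus the optimal constant in the exponent is $(1+\omega_1^2)/2$. At $\eta=0.1$ this is about $1.52$, compared with $1/32$ for the standard-learner bound of [LS08] and $1/2$ for AdaBoost without noise.

Three further results concern advantages that need not be small.

- For every sequence of advantages, a simpler version of the booster comes arbitrarily close to the exponent of AdaBoost while tolerating noise (Theorem 5).
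- In the setting of [LS08], with a two-sided weak learner called at every node, the exact optimum for every sequence can be approached arbitrarily closely (Theorem 9).
- With one call per stage and a fixed advantage, no deterministic filtering booster stays within a constant factor of the optimum at all stages (Theorem 12). So some limit on $\Gamma$ is needed in Corollary 11.

**Our approach.** We place each node on the line at its log-odds, and we split and merge nodes as in [MM02]. One weak hypothesis serves a whole level, as in [KMV08]. The main question is how to weight the nodes when training it.

For a known deadline, we weight them by the heat kernel of a Brownian motion that is killed where the noise makes further training impossible. The time left is recorded on a clock, a device taken from BrownBoost. Different deadlines call for different weights, so we run many clocks and mix their weights by the multiplicative update of [FS97], favoring clocks that have fallen behind. The gain from a split is at least an affine function of the local advantage, and this lets one call per stage keep every clock nearly on schedule.

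## 2 Preliminaries

There is a distribution $\mathcal D$ over a domain $X$ and a target $c:X\to\{-1,1\}$. Errors and advantages are measured against $c$, and weak hypotheses take values in $[-1,1]$. Like [LS08], we set sampling issues aside and treat probabilities as known exactly. We assume that the noise rate is known.

**Nodes.** We describe a node of a branching program by the pair $(a,b)$, where $a$ and $b$ are the probabilities of reaching it with $c=1$ and with $c=-1$. Its *mass* is $m=2\sqrt{ab}$, the index of [KM99], and its *location* is $z=\frac12\ln(a/b)$. For real $y$ let

$$\rho_y(a,b)=\min(ae^{-y},be^{y})=\tfrac m2e^{-|y-z|}.$$

Then $\rho_0$ is the error of the majority label at the node, and $\int\rho_y\,dy=m$. Each $\rho_y$ is concave and homogeneous in $(a,b)$, and hence superadditive. Our potentials are mixtures of these cost-weighted errors, in the spirit of [Sch89].

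**Wald's test.** Write $L(\beta)=\frac12\ln\frac{1-\beta}{\beta}$, with $L(0)=\infty$. The following is a truncated form of the test of [Wal45].

**Definition 1** *Let $c$ be a uniform sign, $B$ an independent standard Brownian motion, and $Y_t=ct+B_t$. Observe $Y$ until time $\tau$ or until $|Y|=L(\beta)$, whichever is first, and guess that $c$ is the sign of the last value. Let $\mathcal E_\beta(\tau)$ be the probability of error. For $\tau\le0$ put $\mathcal E_\beta(\tau)=1/2$.*

The posterior odds of $c=1$ are $e^{2Y_t}$, so no rule based on the same observations has smaller error. Let $\zeta$ be the exit time of $B$ from $(-L(\beta),L(\beta))$ and let $M_t^\pm=e^{\pm B_t-t/2}$. Girsanov's theorem gives

$$\mathcal E_\beta(\tau)=\tfrac12\mathbf E\min(M^+_{\tau\wedge\zeta},M^-_{\tau\wedge\zeta}).\tag{2}$$

Let $k_t$ be the density of $B_t$ on the event $t<\zeta$. As a function of $y$, $\rho_y$ satisfies $\rho''-\rho=-m\delta_z$. So for $|z|<L(\beta)$ the Itô–Tanaka formula gives

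$$\frac{d}{dt}\mathbf E\big[e^{-(t\wedge\zeta)/2}\rho_{B_{t\wedge\zeta}}(a,b)\big]=-\frac m2e^{-t/2}k_t(z).\tag{3}$$

Take $a=b=\frac12$ and $\beta>0$. Integrating (3), with $k_t(0)=L(\beta)^{-1}\sum_{n\text{ odd}}e^{-\omega_n^2t/2}$ and $\mathcal E_\beta(\infty)=\beta$, yields the series (1).

**Lemma 2**

*(a) $\mathcal E_\beta$ is nonincreasing, and $\mathcal E_\beta(\tau+s)\ge(1-\sqrt s)\,\mathcal E_\beta(\tau)$ for $s\ge0$.*

*(b) If $\beta'\le\beta$, then $\mathcal E_{\beta'}\le\mathcal E_\beta\le\beta+\mathcal E_{\beta'}$ and $\beta'\mathcal E_\beta\le\beta\,\mathcal E_{\beta'}$.*

**Proof:** (a) We may assume $\tau\ge0$. The minimum in (2) is a supermartingale, which gives monotonicity. During the extra time $s$ it is multiplied by at least the smaller of the factors by which $M^+$ and $M^-$ are multiplied. By the Markov and supermartingale properties, that factor has conditional mean at least $2\mathcal E_0(s)=2Q(\sqrt s)\ge1-\sqrt s$.

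(b) The two tests agree unless $|Y|$ reaches $L(\beta)$ before time $\tau$. In that case the conditional error of the $\beta$-test is $\beta$, and that of the $\beta'$-test lies in $[\beta',\beta]$. $\square$

## 3 Boosting with one call per stage

The booster has parameters $\beta\in(0,\frac12)$ and $\kappa\in(0,1]$. Write $L=L(\beta)$. A node is *active* if $|z|<L$. Otherwise $\min(a,b)\le\beta(a+b)$, and the node is *frozen*, meaning that it becomes a leaf. The program starts with one node, and stage $t$ has three steps.

**Weak training.** Choose a probability vector $(\lambda_v)$ on the active nodes; Section 4 gives two ways to do so. Let $\mathcal D_v^\pm$ be $\mathcal D$ conditioned on reaching $v$ and on $c=\pm1$. Run the weak learner on

$$\mathcal D_t=\sum_v\lambda_v\cdot\tfrac12(\mathcal D_v^++\mathcal D_v^-)$$

to obtain $h_t$. Then let $\gamma_t\in(0,1)$ be any number that is at most $\mathbf E_{\mathcal D_t}[ch_t]$.

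**Branching.** Split each active node $v$ by a test $h_t(x)\ge\theta_v$. Let $p_v$ and $q_v$ be the probabilities of passing under $\mathcal D_v^+$ and $\mathcal D_v^-$, and call $g_v=p_v-q_v$ the *local advantage*. For a uniform threshold in $[-1,1]$, the mean of $g_v$ is $\frac12(\mathbf E_{\mathcal D_v^+}h_t-\mathbf E_{\mathcal D_v^-}h_t)$. Fix a threshold that does at least this well. Then

$$\sum_v\lambda_vg_v\ge\gamma_t.\tag{4}$$

**Merging.** Freeze the children with $|z|\ge L$. Put $\Delta_t=\sqrt\kappa\,\gamma_t$. For each integer $i$, merge the remaining children located in $[i\Delta_t,(i+1)\Delta_t)$ into one node.

After any stage, the hypothesis labels each frozen or active node by the sign of its location. If no active node remains, the error is at most $\beta$ and the booster stops. Stage $t$ leaves at most $2L/\Delta_t+2$ active nodes, so the size after $T$ stages is

$$O\Big(\frac{\ln(1/\beta)}{\sqrt\kappa}\sum_{t<T}\frac1{\gamma_t}\Big).\tag{5}$$

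## 4 Proof of correctness for boosting with one call per stage

We begin with the effect of splitting and merging on $\rho_y$. For $0<\gamma<1$ define the increasing affine function

$$\psi_\gamma(g)=1-\frac{1-\gamma g}{\sqrt{1-\gamma^2}}.$$

It satisfies $\psi_\gamma(\gamma)=1-\sqrt{1-\gamma^2}\ge\gamma^2/2$ and $\psi_\gamma(1)\le\gamma$.

**Lemma 3** *Suppose a node of mass $m>0$ at $z$ is split with local advantage $g$. Let $D(y)\ge0$ be the resulting decrease in the total $\rho_y$. For any $\gamma\in(0,1)$ and $s=\operatorname{artanh}\gamma$,*

$$\int_{z-s}^{z+s}D(y)\,dy\ge m\,\psi_\gamma(g).$$

**Proof:** The children are $(pa,qb)$ and $((1-p)a,(1-q)b)$. At $y=z+x$ they contribute at most $\frac m2qe^x$ and $\frac m2(1-p)e^{-x}$ respectively. So for $x\ge0$,

$$D(z+x)+D(z-x)\ge m\big(e^{-x}-(1-g)\cosh x\big)=m(g\cosh x-\sinh x).$$

The integral of the right side over $[0,s]$ is $m(g\sinh s-\cosh s+1)=m\psi_\gamma(g)$. $\square$

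**Lemma 4** *Suppose nodes of masses $m_i$, located in an interval $I$ of length at most $\Delta$, are merged into a node of mass $m$. The new node lies in $I$, and $m\le\cosh(\Delta/2)\sum_im_i$. The increase in the total $\rho_y$ vanishes outside the interior of $I$, has integral at most $m\Delta^2/8$, and is by a factor of at most $e^{2\Delta}$.*

**Proof:** The ratio $\sum a_i/\sum b_i$ lies between the extreme ratios $a_i/b_i$. If $z_0$ is the midpoint of $I$, then

$$m\le ae^{-z_0}+be^{z_0}=\sum_im_i\cosh(z_i-z_0)\le\cosh(\Delta/2)\sum_im_i.$$

Outside the interior of $I$, the same argument attains the minimum in $\rho_y$ for all the nodes, so nothing changes. The integral of the increase is $m-\sum m_i\le m(1-\operatorname{sech}(\Delta/2))\le m\Delta^2/8$. For $y\in I$, the new value is at most $m/2$ and the old one is at least $e^{-\Delta}\sum m_i/2$. $\square$

Since $0$ is not interior to any merging interval, *the error of the hypothesis never increases.*

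The first choice of weights follows the ideas of [MM02, KMV08], with attention to the constants.

**Theorem 5** *Take $\lambda_v$ proportional to $m_v$. For every $T$ and every sequence of advantages, the error after $T$ stages is at most*

$$\beta+\tfrac12\prod_{t<T}(1-\gamma_t^2)^{1/2-\kappa/8}.$$

**Proof:** By Lemma 3 and (4), branching multiplies the total active mass by at most $1-\psi_{\gamma_t}(\gamma_t)=\sqrt{1-\gamma_t^2}$. Freezing can only reduce it. Merging multiplies it by at most $e^{\kappa\gamma_t^2/8}\le(1-\gamma_t^2)^{-\kappa/8}$. The initial mass is at most $1$. Frozen nodes contribute at most $\beta$ to the error, and active nodes contribute at most half their mass. $\square$

**Remark.** Already for $\kappa=1$ the bound is at most $\beta+\frac12e^{-3\Gamma/8}$. With $\beta=\epsilon/2$ and $\Gamma=\Theta(\ln\frac1\epsilon)$, the size (5) is then within the bound of [LS08, Theorem 3].

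### 4.1 Reaching the optimal error by running many clocks

Assume $\kappa\le1/4$, and put

$$\beta'=\frac{\beta}{1+\kappa},\qquad L'=L(\beta'),\qquad\mu=\frac6\kappa,\qquad\nu=\frac2{\kappa^2}.$$

Note that $L'-L\ge\frac12\ln(1+\kappa)\ge2/\mu$. In this subsection $\zeta$ and $k_t$ refer to the interval $(-L',L')$.

Let $\xi$ be the sum of two exponential variables with rates $(\mu^2-1)/2$ and $(4\mu^2-1)/2$, independent of each other and of $B$. This short delay smooths the kernel. For $\tau\ge0$ define

$$w_\tau(y)=\mathbf E\big[e^{-(\tau+\xi)/2}k_{\tau+\xi}(y)\big].$$

Write $\Gamma_t=\sum_{i<t}\gamma_i^2$. Clock $j=1,2,\dots$ *starts* at the beginning of the first stage $t$ with $j\le\nu\Gamma_t+1$. It then has reading $\tau_j=j\kappa$ and weight $u_j=2^{-j}$.

In each stage, every running clock proposes the probability vector $\lambda_v^j\propto m_vw_{\tau_j}(z_v)$. The booster takes $\lambda$ to be the $u_j$-weighted average of the proposals. If no clock is running, $\lambda$ is arbitrary. After branching, the booster computes for each running clock

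$$G_j=\sum_v\lambda_v^jg_v,\qquad A_j=2(1-\kappa)\max\{\psi_{\gamma_t}(G_j),0\},$$

and multiplies $u_j$ by $\exp\big(\nu((1-2\kappa)\gamma_t^2-A_j)\big)$. If $A_j\ge\tau_j$, the clock *expires* and is discarded. Otherwise its new reading is $\tau_j-A_j+\Delta_t^2$.

**Theorem 6** *Use these weights, and suppose that $\gamma_t\le\kappa^3/500$ for all $t$. For every $T$, the hypothesis $h$ obtained after $T$ calls to the weak learner satisfies*

$$\mathbf{Pr}_{x\in\mathcal D}[h(x)\ne c(x)]\le(1+\kappa)\,\mathcal E_{\beta/(1+\kappa)}\Big((1-4\kappa)\sum_{t<T}\gamma_t^2-\kappa\Big).$$

A larger advantage can always be reported as $\kappa^3/500$. For a sequence tending to zero, such as the example $1/\sqrt{t+1}$ of [LS08], this lowers $\Gamma$ by only a constant.

For the proof, put $\sigma=(\tau+\xi)\wedge\zeta$ and define

$$R_\tau(a,b)=\mathbf E\min(aM_\sigma^-,bM_\sigma^+)=\mathbf E\big[e^{-\sigma/2}\rho_{B_\sigma}(a,b)\big].$$

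This equals $\int_{-L'}^{L'}w_\tau(y)\rho_y(a,b)\,dy$ plus nonnegative multiples of $\rho_{\pm L'}(a,b)$.

**Lemma 7** *For $\tau\ge0$:*

*(a) $R_\tau$ is superadditive, and $R_\tau(a,b)\le\mathcal E_{\beta'}(\tau)$ when $a+b=1$.*

*(b) $\min(a,b)\le(1+\kappa)R_\tau(a,b)$ if $\tau=0$ or if the node is frozen.*

*(c) $\partial_\tau R_\tau(a,b)=-\frac m2w_\tau(z)$ for an active node.*

*(d) $|\partial_\tau\ln w_\tau(y)|\le3\mu^2$ and $|\partial_y\ln w_\tau(y)|\le2\mu$ for $|y|\le L+1/\mu$.*

**Proof:** (a) $R_\tau$ is concave, homogeneous and symmetric. So it is superadditive, and on $a+b=1$ it is at most $R_\tau(\frac12,\frac12)=\mathbf E\,\mathcal E_{\beta'}(\tau+\xi)\le\mathcal E_{\beta'}(\tau)$.

(b) We have $\mathbf E\xi\le3/\mu^2$, so Lemma 2(a) gives

$$R_0(a,b)\ge\min(a,b)\cdot2\,\mathbf E\,\mathcal E_{\beta'}(\xi)\ge\min(a,b)\Big(1-\frac{\sqrt3}\mu\Big)\ge\frac{\min(a,b)}{1+\kappa}.$$

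Next, $R_\tau$ is nonincreasing in $\tau$ by the supermartingale property. Letting $\tau\to\infty$ and using $\mathbf Ee^{-\zeta/2}=1/\cosh L'$, we get

$$R_\tau(a,b)\ge\min\big(a\beta',b(1-\beta')\big)+\min\big(a(1-\beta'),b\beta'\big)\ge\min\{a,b,\beta'(a+b)\}.$$

A frozen node has $\min(a,b)\le(1+\kappa)\beta'(a+b)$, which proves the claim.

(c) Average (3) over $\xi$.

(d) Let $H_\mu(\tau,y)=\int_0^\infty e^{-\mu^2t/2}k_{\tau+t}(y)\,dt$ and $J=H_\mu-H_{2\mu}$. From the density of $\xi$, we see that $w_\tau$ is a constant times $e^{-\tau/2}J$. The Green function of the interval is

$$H_\mu(0,y)=\frac{\sinh(\mu(L'-|y|))}{\mu\cosh(\mu L')}.$$

Since $\mu L'\ge2$, at $\tau=0$ we have $H_{2\mu}/H_\mu\le\cosh^2(\mu L')/\cosh(2\mu L')\le2/3$. Both functions evolve by the killed heat semigroup, so this bound holds for all $\tau$.

For $\tau>0$, integration by parts gives $\partial_\tau H_\mu=\frac{\mu^2}2H_\mu-k_\tau$. Therefore

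$$\partial_y^2J=2\,\partial_\tau J=\mu^2(H_\mu-4H_{2\mu})\in[-5\mu^2J,\ \mu^2J].$$

This proves the first bound. For $|y|\le L+1/\mu\le L'-1/\mu$, variation of constants and $\partial_y^2J\le\mu^2J$ give

$$0\le J(y\pm1/\mu)\le J(y)\cosh1\pm\mu^{-1}\partial_yJ(y)\sinh1.$$

Hence $|\partial_yJ|\le\mu J\coth1\le2\mu J$. The case $\tau=0$ follows by continuity. $\square$

**Proof of Theorem 6:** For the current program let

$$\Phi(\tau)=\sum_{v\text{ frozen}}\min(a_v,b_v)+(1+\kappa)\sum_{v\text{ active}}R_\tau(a_v,b_v).$$

We first show that *when clock $j$ expires, the error is at most $(1+\kappa)\mathcal E_{\beta'}(j\kappa)$.* By Lemma 7(a,b), this quantity bounds $\Phi(\tau_j)$ when the clock starts.

Consider a stage in which the clock is running. Write $\gamma=\gamma_t$, $\Delta=\Delta_t$, $\tau=\tau_j$ and $\psi=\max\{\psi_\gamma(G_j),0\}$. Let $N=\sum_vm_vw_\tau(z_v)$, summed over the active nodes, and let $\tau'=\max\{\tau-A_j,0\}$.

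Since $A_j\le2\gamma$, Lemma 7(c,d) shows that replacing $\tau$ by $\tau'$ raises $\sum_vR$ by at most

$$(1-\kappa)\,e^{6\mu^2\gamma}\,\psi N.$$

Now split the nodes. Within distance $\operatorname{artanh}\gamma\le2\gamma\le1/\mu$ of $z_v$, we have $w_{\tau'}\ge e^{-6\mu^2\gamma-4\mu\gamma}w_\tau(z_v)$. By Lemma 3, and because $\psi_\gamma$ is affine and $D\ge0$, splitting lowers $\sum_vR_{\tau'}$ by at least

$$e^{-6\mu^2\gamma-4\mu\gamma}\,\psi N.$$

The decrease covers the increase, because $12\mu^2\gamma+4\mu\gamma\le468\gamma/\kappa^2\le\kappa$. By Lemma 7(b), freezing children does not increase the potential. If the clock expires, then $\tau'=0$, and the error is at most $\Phi(0)$ by Lemma 7(b).

Otherwise, consider a merged node of mass $m$ at $z$. By Lemmas 4 and 7(d), forming it raises $\sum R_{\tau'}$ by at most $\frac18m\Delta^2e^{2\mu\Delta}w_{\tau'}(z)$. Adding $\Delta^2$ to the reading lowers its $R$ by at least $\frac12m\Delta^2e^{-3\mu^2\Delta^2}w_{\tau'}(z)$. The second amount is larger, since $\mu\Delta\le1/3$. So $\Phi(\tau_j)$ does not increase over the stage, and the claim follows.

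It remains to show that the clocks expire on time. By (4), the $u_j$-weighted mean of $G_j$ is at least $\gamma$. So the weighted mean of $A_j$ is at least $2(1-\kappa)\psi_\gamma(\gamma)\ge(1-\kappa)\gamma^2$. Since $0\le\nu A_j\le2\nu\gamma\le\kappa$, we have $e^{-\nu A_j}\le1-(1-\kappa)\nu A_j$. The weighted mean of $e^{-\nu A_j}$ is therefore at most $e^{-\nu(1-2\kappa)\gamma^2}$. Thus the update does not increase the total weight, and every $u_j$ stays at most $\sum_i2^{-i}=1$.

Suppose clock $j$ started in stage $t_0$ and is running at the beginning of stage $T$. The starting rule and $\nu\gamma_t^2\le1$ give $\Gamma_{t_0}\le j/\nu$. From $u_j\le1$, the sum of its values $A_j$ is at least $(1-2\kappa)(\Gamma_T-\Gamma_{t_0})-j/\nu$. Hence

$$0<\tau_j\le j\kappa+\frac j\nu-(1-3\kappa)(\Gamma_T-\Gamma_{t_0})\le j\kappa(1+\kappa)-(1-3\kappa)\Gamma_T.\tag{6}$$

Take $j=\lfloor(1-4\kappa)\Gamma_T/\kappa\rfloor$. If $j=0$, the theorem holds because the error is at most $1/2$. Otherwise clock $j$ has started, since $j\le\nu\Gamma_T$, and the right side of (6) is at most $0$. So the clock has expired. The theorem follows because the error never increases and $j\kappa\ge(1-4\kappa)\Gamma_T-\kappa$. $\square$

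## 5 Extensions

### 5.1 Running the booster on noisy examples

Let $\tilde c$ denote the noisy label. For any event $S$ determined by $x$,

$$\mathbf{Pr}[S,\,c=1]=\frac{\mathbf{Pr}[S,\,\tilde c=1]-\eta\,\mathbf{Pr}[S]}{1-2\eta},$$

so the statistics used by the booster remain available.

A noise-tolerant weak learner needs examples from $\mathcal D_t$ with a single noise rate below $1/2$. We extend the reject-and-flip method of [KS05] so that all nodes receive the same rate.

**Lemma 8** *If $\beta>\eta$, filtering turns examples from $\mathcal D$ with noise rate $\eta$ into examples from $\mathcal D_t$ with a noise rate $\eta'$ satisfying $1-2\eta'\ge\beta-\eta$.*

**Proof:** If $x$ reaches an active node $v$, let $f_x(1)=K\lambda_v/a_v$ and $f_x(-1)=K\lambda_v/b_v$, where the constant $K>0$ makes all these values at most $1$. For other $x$ let $f_x=0$. The density of $\mathcal D_t$ with respect to $\mathcal D$ is proportional to $f_x(c(x))$. The two values of $f_x$ are within a factor $r=(1-\beta)/\beta$ of each other.

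Define $\eta'$ by $\eta'/(1-\eta')=r\eta/(1-\eta)$. Then $1-2\eta'=(\beta-\eta)/(\beta+\eta-2\beta\eta)\ge\beta-\eta$. Given $(x,\tilde c)$:

- output $(x,\tilde c)$ with probability $(1-\eta')(1-\eta)f_x(\tilde c)-\eta'\eta f_x(-\tilde c)$;
- output $(x,-\tilde c)$ with probability $\eta'(1-\eta)f_x(\tilde c)-(1-\eta')\eta f_x(-\tilde c)$;
- otherwise reject.

Both probabilities are nonnegative by the ratio bound and $\eta'<1/2$, and their sum is at most $1$. Averaging over $\tilde c$, the correct label is output with probability $(1-\eta')(1-2\eta)f_x(c(x))$ and the wrong label with probability $\eta'(1-2\eta)f_x(c(x))$. $\square$

Theorems 5 and 6 therefore hold under noise for every $\beta>\eta$.

### 5.2 Two-sided weak learners

In the main theorem of [LS08], the weak learner is run at each node $v$ on $\mathcal D$ conditioned on reaching $v$. It returns $h_v$ with $\mathbf E_{\mathcal D_v^+}h_v\ge\gamma_t$ and $\mathbf E_{\mathcal D_v^-}h_v\le-\gamma_t$. This conditioning ignores labels and leaves the noise rate unchanged, so here $\beta$ may be smaller than $\eta$. Define

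$$S_t(a,b)=\sum_{s_t,\dots,s_{T-1}=\pm1}\min\Big(a\prod_{i=t}^{T-1}\frac{1+s_i\gamma_i}2,\ b\prod_{i=t}^{T-1}\frac{1-s_i\gamma_i}2\Big).$$

Then $\mathrm{Opt}=S_0(\frac12,\frac12)$ is the least possible error in guessing a uniform sign from independent noisy copies with correlations $\gamma_0,\dots,\gamma_{T-1}$. It is at most $\frac12\prod_t\sqrt{1-\gamma_t^2}$.

Modify our booster to send $x$ to the first child of $v$ with probability $(1+h_v(x))/2$, and to merge with $\Delta_t=\delta/(4(t+1)^2)$, where $\delta\in(0,1]$.

**Theorem 9** *For every $T$ and all $\gamma_t\in(0,1)$, this booster has error at most $\beta+e^\delta\,\mathrm{Opt}$ and uses $O(T^3\ln(1/\beta)/\delta)$ nodes. No booster that builds a leveled program by such calls can guarantee error below $\mathrm{Opt}$.*

**Proof:** Each split has $p\ge(1+\gamma_t)/2$ and $q\le(1-\gamma_t)/2$. If $\min(U,V)$ is a term of $S_{t+1}(a,b)$, the corresponding terms for the two children add up to

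$$\min(pU,qV)+\min\big((1-p)U,(1-q)V\big)\le\min\Big\{U,\,V,\,\frac{1-\gamma_t}2(U+V)\Big\}.$$

The right side is the sum of the two corresponding terms of $S_t(a,b)$. Every term is a multiple of some $\rho_y$. So by Lemma 4, the sum of $S_t$ over the active nodes of level $t$ grows by a factor of at most $e^{2\Delta_t}$ per stage.

This sum starts at no more than $\mathrm{Opt}$, by concavity and symmetry, and it ends as the error on the active nodes. Since $\sum2\Delta_t\le\delta$, the error bound follows. The size bound follows by counting intervals.

For the lower bound, let $c$ be balanced. Answer all calls in stage $t$ with the same fresh noisy copy of $c$, of correlation $\gamma_t$. $\square$

## 6 Optimality

A *filtering booster* forms its distribution in stage $t$ by accepting $(x,\tilde c)$ with a probability that depends only on $\tilde c$ and $h_0(x),\dots,h_{t-1}(x)$. It may also change the label. Its prediction is a possibly randomized function of $h_0(x),\dots,h_{T-1}(x)$. We place no limit on the computation used to choose these functions. AdaBoost, boost-by-majority, BrownBoost and the booster of Section 3 all have this form.

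**Theorem 10** *Let $0\le\eta<1/2$ and $0<\gamma_0,\dots,\gamma_{T-1}\le\gamma\le1/10$. There are $\mathcal D$, $c$ and $h_0,\dots,h_{T-1}$ such that, for every filtering booster, $h_t$ has advantage at least $\gamma_t$ in stage $t$ and the final error is at least*

$$(1-4\gamma)\,\mathcal E_\eta\big(\Gamma+2\sqrt\gamma(1+\Gamma)\big)-\exp\Big(-\frac{1+\Gamma}{3\sqrt\gamma}\Big).$$

**Proof:** An example consists of a uniform sign $c$ and signs $\chi_t$ that are independent given $c$, with conditional means $c\gamma_t$. Put $\alpha_t=\operatorname{artanh}\gamma_t$, $\alpha=\operatorname{artanh}\gamma$ and $Z_0=0$.

- If $|Z_t|<L(\eta)+\alpha$, let $h_t=\chi_t$ and $Z_{t+1}=Z_t+\alpha_t\chi_t$.
- Otherwise let $h_t=\operatorname{sgn}Z_t$ and $Z_{t+1}=Z_t$.

Given the history $h_0,\dots,h_{t-1}$, the odds of $c=1$ are $e^{2Z_t}$. In the first case, $h_t$ has conditional advantage $\gamma_t$ under any filter. In the second case, a filter that accepts with probability $f(\tilde c)$ weights class $c$ by $(1-\eta)f(c)+\eta f(-c)$. This changes the odds by a factor of at most $e^{2L(\eta)}$. The odds in favor of $\operatorname{sgn}Z_t$ remain at least $e^{2\alpha}$, so the conditional advantage is at least $\gamma$.

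To bound the error, we embed the signs in the process $Y$ of Definition 1. Let $\sigma_0=0$, and let $\sigma_{t+1}$ be the first time after $\sigma_t$ at which $Y$ has moved by $\alpha_t$. The directions of these moves have the same joint law with $c$ as the $\chi_t$.

Until $Z$ stops we have $|Y|<L(\eta)+2\alpha$. This level equals $L(\eta^*)$ for some $\eta^*\ge e^{-4\alpha}\eta\ge(1-4\gamma)\eta$. On the event $\sigma_T\le\tau$, all the $h_t$ are therefore determined by the observations of the $\eta^*$-test with deadline $\tau$. So the error of the booster is at least

$$\mathcal E_{\eta^*}(\tau)-\mathbf{Pr}[\sigma_T>\tau],$$

and $\mathcal E_{\eta^*}\ge(1-4\gamma)\mathcal E_\eta$ by Lemma 2(b). (If $\eta=0$, then $\eta^*=0$.)

The increments of $\sigma_t$ are independent. Put $\vartheta=(1+1/\alpha)/2\ge1/(3\gamma)$. The standard exit-time formula, with $-\ln\cos x\le\frac12x^2(1+x^2)$ for $|x|\le1$, gives

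$$\mathbf Ee^{\vartheta(\sigma_{t+1}-\sigma_t)}=\frac{\cosh\alpha_t}{\cos(\alpha_t/\sqrt\alpha)}\le e^{\vartheta\alpha_t^2(1+\alpha)}\le e^{\vartheta\gamma_t^2(1+2\gamma)}.$$

For $\tau=\Gamma+2\sqrt\gamma(1+\Gamma)$ we have $\tau-(1+2\gamma)\Gamma\ge\sqrt\gamma(1+\Gamma)$. Markov's inequality completes the proof. $\square$

**Corollary 11** *Fix $\eta\in[0,\frac12)$, let $\gamma\to0$, and consider sequences with $\max_t\gamma_t\le\gamma$ and $\Gamma=o(\gamma^{-1/3})$. The least error that a filtering booster can guarantee, given the sequence in advance, is $(1+o(1))\,\mathcal E_\eta(\Gamma)$. The booster of Theorem 6 attains this knowing only $\eta$ and the upper bound $\gamma$.*

**Proof:** Use Theorem 6 and Lemma 8 with $\kappa=(500\gamma)^{1/3}$ and $\beta=(1+\kappa)\max\{\eta,e^{-1/\kappa}\}$, and compare with Theorem 10. In both bounds the time argument is $\Gamma+o(1)$, which costs a factor $1+o(1)$ by Lemma 2(a).

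By Lemma 2(b), what remains are additive terms of at most $e^{-1/\kappa}$ and $e^{-(1+\Gamma)/(3\sqrt\gamma)}$. Both are negligible compared with $\mathcal E_\eta(\Gamma)\ge Q(\sqrt\Gamma)\ge e^{-\Gamma}/4$. $\square$

We do not know the best range of $\Gamma$ in Corollary 11, but some restriction is necessary. For fixed $\gamma$, boost-by-majority tuned to $T$ stages has error $O((1-\gamma^2)^{T/2}/\sqrt T)$ [Fre95]. A booster that is not told $T$ can be forced to do worse.

**Theorem 12** *Let $\eta=0$ and fix $\gamma\in(0,\frac12]$. There is $d>0$ such that the following holds for all large $n$. For every filtering booster that chooses its filters deterministically and independently of $T$, some weak learner with advantage at least $\gamma$ in every stage forces error at least $T^{d}(1-\gamma^2)^{T/2}/\sqrt T$ at some $T\in[n,3n]$.*

**Proof:** Let $c$ be balanced. The learner returns a fresh noisy copy $h_t$ of $c$, whose correlation $g_t\in[0,1]$ may depend on the history $h_0,\dots,h_{t-1}$. Its advantage is the mean of $g_t$ under the booster's distribution. With $Z_T=\sum_{t<T}h_t\operatorname{artanh}g_t$, every prediction rule has error at least

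$$\tfrac12\mathbf E\Big[e^{-|Z_T|}\prod_{t<T}\sqrt{1-g_t^2}\Big],\tag{7}$$

where the expectation is over uniform histories, and a history with some $g_t=1$ contributes zero.

The learner uses $g_t=\gamma$ except during *attacks*. These begin at times $t_i=n+i\lfloor n^{7/8}\rfloor$, for $0\le i\le I=\lfloor n^{1/8}\rfloor$. The target $C_i$ consists of the histories that have $|Z_{t_i}|\le\alpha=\operatorname{artanh}\gamma$ and belong to no earlier target.

An attack has at most $K=\lfloor\frac1{32}\log_{10}n\rfloor$ steps. In step $\ell=0,1,\dots$, put $\epsilon_\ell=10^\ell n^{-1/16}=o(1)$.

- If the booster gives $C_i$ probability at most $\epsilon_\ell$, use $g_t=0$ on $C_i$ and $g_t=\gamma+\epsilon_\ell$ elsewhere.
- Otherwise use $g_t=1$ on $C_i$ and $g_t=\gamma-\epsilon_\ell/2$ elsewhere, and *abandon* the attack.

In both cases the advantage is at least $\gamma$.

Let $g_t^*$ be the value used off the current target. In an attack abandoned at step $\ell$, the deviations $g_t^*-\gamma$ have sum at most $-\epsilon_\ell/3$ and sum of squares $O(\epsilon_\ell^2)$. So each abandoned attack multiplies $\prod_t\sqrt{(1-g_t^{*2})/(1-\gamma^2)}$ by $\exp(\Omega(n^{-1/16}))$.

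Each $C_i$ has uniform measure $\Omega(n^{-1/2})$. To see this, consider the walk with steps $\pm\operatorname{artanh}g_t^*$. Its steps have size exactly $\alpha$, apart from steps of total length $O(n^{1/8}\log n)$. Binomial estimates show that it lies in $[-\alpha,\alpha]$ at time $t_i$ with probability $\Theta(n^{-1/2})$. They also show that it does so both at $t_i$ and at a given earlier $t_{i'}$ with probability $O(n^{-1/2-7/16})$. A union bound over $i'$ gives the claim.

Suppose some attack is not abandoned, and let attack $i$ be the first. Restricting (7) to $C_i$ at $T=t_i+K$ gives error

$$\Omega(n^{-1/2})\,(1-\gamma^2)^{(T-K)/2}.$$

If every attack is abandoned, restricting (7) to $C_I$ at $T=t_I$ gives error

$$\Omega(n^{-1/2})\,(1-\gamma^2)^{T/2}\exp(\Omega(n^{1/16})).$$

Since $K=\Theta(\log n)$, either bound proves the theorem. $\square$
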